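# Learning Markovian Bandits One Arm at a Time: Is There a Gittins Theorem for Regret?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gittins' theorem reduces planning in a Markovian bandit with $n$ arms to one-armed problems, in which a single arm competes with a constant reward. We ask whether learning reduces in the same way. Let each arm belong to an arbitrary class of models that can be learned against any constant reward with regret $cH\sqrt K$, where $K$ is the number of episodes and $H$ is their mean length. We show that the $n$-armed problem can then be learned with regret $\tilde O(H(nc)^{4/5}K^{3/5})$, using the one-armed learners as black boxes. We also construct classes on which no algorithm does better, up to logarithmic factors. More generally, a one-armed regret exponent $\alpha\in[1/2,1)$ becomes exactly $(1+\alpha)/(3-\alpha)$ in the worst case. Hence learning escapes the curse of dimensionality for all such classes, but the square-root rate can be lost with only two arms, one of which is known.

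## 1 Introduction

A Markovian bandit with $n$ arms is a Markov decision process whose state space is exponential in $n$. It is nevertheless easy to solve: by Gittins' theorem [9], it suffices to know how to play each arm against a constant reward. Gast, Gaujal and Khun [8] showed that it is also easy to learn when each arm is an unknown chain with $S$ states, with a regret of $\tilde O(S\sqrt{nK})$ over $K$ episodes. Their algorithms estimate one transition matrix per arm, and Gittins' theorem serves only for planning.

In this paper, we ask whether the decomposition applies to learning itself. An arm may have a huge state space and come with its own learning algorithm, which exploits some structure of that arm. Suppose we only know that each arm can be learned against a constant reward. Can the arms be learned together, and at what rate?

We determine this rate up to logarithmic factors. We construct an algorithm, MB-AUCTION, that turns one-armed learners with regret of order $\sqrt K$ into an $n$-armed learner with regret $\tilde O(n^{4/5}K^{3/5})$ (Theorem 1). We then prove a matching lower bound (Theorem 2). It holds for all algorithms, including those that know the model classes and have unlimited computing power.

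The exponent has a simple explanation. Each arm competes with a random price set by the other arms, so it must be learned at many prices. Its value is convex in the price, so $\delta^{-1/2}$ well-chosen prices give accuracy $\delta$. Learning one price to this accuracy costs a regret of $\delta^{-1}$. Balancing $\delta^{-3/2}$ against $K\delta$ gives $K^{3/5}$.

**Related Work.** The existing guarantees that we know concern specific classes of arms. These include the regret bounds of [8], the Q-learning methods of [5,6], and the $\sqrt K$ bounds for Pandora's box and related problems [2,10]. We know of no earlier upper or lower bound for arbitrary classes.

Corralling methods [1,4,13] also combine black-box learners, but they compete with the best single learner. The optimal policy of a Markovian bandit interleaves the arms within an episode and can earn far more than any one arm. Local guarantees are composed into global ones in [3,16], for approximation algorithms with known models.

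We use Whittle's retirement problem [18], Weber's prevailing charges [17], and the link between index policies and descending auctions found by Kleinberg, Waggoner and Weyl [12]. The count $\delta^{-1/2}$ is classical in convex approximation [14]. Our test for aborting a learner resembles those of [4,13], and our treatment of censored episodes is a sampling version of Efron's redistribution to the right [7]. The lower bound uses slow transitions as in [11] and revealing actions as in [15].

## 2 Markovian Bandit Problem

### 2.1 Definitions and Notation

An arm consists of a countable state space, an initial distribution and, for each state, the joint law of a reward in $[0,1]$ and of the next state. There are $n\ge2$ arms with independent initial states, which may be deterministic. At each step, the decision maker activates one arm and observes its reward and new state. The other arms do not move.

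After each step, the episode ends with probability $1-\beta$, where $\beta\in(0,1)$. Its mean length is $H=1/(1-\beta)$. We write $V^\pi$ for the expected total reward of an episode under a policy $\pi$, and $V^*$ for the optimal value.

We use the following equivalent description. In each episode, every arm has a *tape* $(X_0,R_1,X_1,R_2,\dots)$ of states and rewards, and a *lifetime* $\zeta$ with $\mathbb P(\zeta=t)=\beta^{t-1}/H$ for $t\ge1$. All tapes and lifetimes are independent. The episode ends as soon as some arm $a$ has been activated $\zeta_a$ times.

### 2.2 One-Armed Problems and Gittins Indices

A *rule* for an arm is a stopping time $\tau\in\{0,1,\dots,\infty\}$ of its tape, which may use an independent random seed. A *trial* of $\tau$ reveals the seed, the tape up to time $\tau\wedge\zeta$, and whether $\zeta\le\tau$. Note that $\mathbb E[\tau\wedge\zeta]=H\,\mathbb P(\zeta\le\tau)$. The *payoff* of the trial at a *price* $\lambda\in\mathbb R$ is
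$$Y(\lambda)=\frac1H\sum_{t=1}^{\tau\wedge\zeta}(R_t-\lambda).$$
We define
$$u(\tau,\lambda)=\mathbb E\,Y(\lambda),\qquad \phi(\lambda)=\sup_\tau u(\tau,\lambda),\qquad \ell(\tau,\lambda)=\phi(\lambda)-u(\tau,\lambda).$$
The *loss* $\ell(\tau,\lambda)$ is nonnegative and convex in $\lambda$. When the arm competes with a constant reward $\lambda$, the regret of switching to the constant at time $\tau$ is $H\ell(\tau,\lambda)$.

Let $G$ be the Gittins index. The prevailing charge of the $t$-th activation is $\min_{s<t}G(X_s)$. Weber [17] shows that the expected discounted reward of an arm is at most the expected discounted sum of its prevailing charges. Equality holds if the arm is never left while its index exceeds its prevailing charge. The Gittins policy has this property and collects the charges in decreasing order. With $\Gamma=\min_{s<\zeta}G(X_s)\in[0,1]$, these facts read
$$u(\tau,\lambda)\le\mathbb E\big[(\Gamma-\lambda)\mathbb I_{\{\zeta\le\tau\}}\big],\qquad \phi(\lambda)=\mathbb E(\Gamma-\lambda)^+,\qquad V^*=H\,\mathbb E\max_a\Gamma_a. \tag{1}$$

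## 3 Online Learning and One-Armed Regret

As in [8], a learning algorithm $\mathcal L$ faces $K$ independent episodes of an unknown bandit $M$. It uses a policy $\pi_k$ in episode $k$, and its regret is
$$\mathrm{Reg}(K,\mathcal L,M)=\sum_{k=1}^K\big(V^*-V^{\pi_k}\big).$$
Policies may be randomized and may depend on the history of the current episode. Each arm $a$ is known to belong to a class $\mathcal M^a$.

A *one-armed learner* chooses rules $\tau_1,\dots,\tau_N$ in sequence and observes one independent trial of each. Restricting to rules loses nothing, because playing the constant reward once can be simulated by stopping with probability $1-\beta$.

**Definition 1.** Let $c\ge1$ and $\alpha\in[1/2,1)$. A class of arms is *$(c,\alpha)$-learnable* if, for every $\lambda\in[0,1]$ and $N\ge1$, some one-armed learner satisfies
$$\mathbb E\sum_{i=1}^N\ell(\tau_i,\lambda)\le cN^\alpha$$
on every arm of the class.

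Thus the one-armed regret is at most $cHN^\alpha$. The learners for different prices may be unrelated. For prices outside $[0,1]$, never stopping or never starting has zero loss, so the same guarantee holds.

**Problem 1.** If $\mathcal M^1,\dots,\mathcal M^n$ are $(c,\alpha)$-learnable, what regret can be guaranteed on $\mathcal M^1\times\dots\times\mathcal M^n$?

Throughout the paper, we write
$$\gamma=\frac1{1-\alpha}\ge2,\qquad \varepsilon=ncK^{\alpha-1},\qquad \eta=\varepsilon^{2/(3-\alpha)}.$$
Here $\varepsilon$ is the sum over the arms of their guaranteed average losses. These definitions give
$$(nc)^\gamma=K\eta^{\gamma+1/2}. \tag{2}$$

## 4 A Learning Algorithm for Arbitrary Arms

In MB-AUCTION, each arm computes a bid from its own observations, and the highest bidder is activated.

### 4.1 Schedules and Bids

A *schedule* is a family of rules $(\sigma(\lambda))_{\lambda\ge0}$ that is pathwise nonincreasing in $\lambda$. We require it to be constant on the cells $[\theta,\theta')$ of a finite partition of $[0,\infty)$, and zero on the last cell. After $t$ activations, the arm bids $\min\{\lambda\ge0:\sigma(\lambda)\le t\}$. In our algorithm, different arms have no positive cell endpoint in common, so ties occur only at zero.

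Let $B_a$ be the bid of arm $a$ for its activation number $\zeta_a$. Then
$$B_a>\lambda\iff\zeta_a\le\sigma_a(\lambda).$$
The price faced by arm $a$ is $\Lambda_a=\max_{b\ne a}B_b$. Given the schedules, it is independent of the tape, lifetime and seeds of arm $a$.

If arm $w$ makes the last activation, every other arm is then bidding at most $B_w$. Since bids never increase, the *closing bid* is $Z=B_w=\max_bB_b$. Moreover, each arm $a$ is activated at least $\sigma_a(\Lambda_a)\wedge\zeta_a$ times.

### 4.2 Scanning the Prices

We assume $\eta\le1/4$, since otherwise Theorem 1 holds for any algorithm. Let $\delta_p=2^{-p}$, and choose $P$ with $\eta/n\le\delta_P<2\eta/n$. For sufficiently large universal constants $C_0$ and $C_1$, let $L$ be the smallest odd integer above $C_1\ln K$, and let
$$N_p=\lceil C_0L(c/\delta_p)^\gamma\rceil.$$

Each arm runs $P$ *scans*. Scan $p$ moves a *frontier* $\theta$ downward and stores rules that are accurate to $O(\delta_p)$ above it. It collects data by submitting rules, called *queries*, and waiting for a trial of each.

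> **Algorithm 1: scan $p$ of arm $a$.**
>
> Set $\theta\leftarrow1+a/(2n+1)$ and $v\leftarrow0$. While $\theta>0$, try $h=1,\frac12,\dots,\delta_p$ in this order until one is accepted. If none is accepted, the scan *breaks down* and stops. To try $h$:
>
> 1. Perform $L$ *runs*. A run starts a new one-armed learner for price $\theta-h$ and horizon $N_p$, and submits its rules as queries. Let $Y_i$ be the payoff of the $i$-th answer. Abort the run as soon as $\sum_{i\le t}(v-Y_i(\theta))>11\delta_pN_p$. A run that is never aborted is *complete*, with *score* $N_p^{-1}\sum_iY_i(\theta-h)$.
> 2. Accept $h$ if more than $L/2$ runs are complete. In that case, select the complete run of highest score and store the uniform mixture of its rules for the cell $[\theta-h,\theta)$. Set $v$ to its score and $\theta\leftarrow\theta-h$.

The starting points of two arms differ by a non-dyadic number, so their cell endpoints are distinct.

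The stored rules need not be monotone in the price, so we *merge* them recursively. Keep the rule $\tau$ of the middle cell. Merge the higher cells and take the minimum of each resulting rule with $\tau$. Merge the lower cells and take the maximum of each resulting rule with $\tau$. At prices at or above the starting point, use the rule $0$. This gives a nonincreasing family $\sigma_p(\lambda)$ for $\lambda\ge\theta_p$, where $\theta_p$ is the current frontier of scan $p$.

### 4.3 MB-AUCTION

Below its frontier, a scan relies on the coarser scans of the same arm. We set $\bar\sigma_0\equiv0$ and
$$\bar\sigma_p(\lambda)=\begin{cases}\sigma_p(\lambda)&\text{if }\lambda\ge\theta_p,\\ \sigma_p(\theta_p)\vee\bar\sigma_{p-1}(\lambda)&\text{if }\lambda<\theta_p.\end{cases}$$
Let $\tau_p$ be the pending query of scan $p$, with $\tau_p=0$ if the scan has stopped. Each query has a *pointer* $z$, set to $+\infty$ when the query is issued.

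> **Algorithm 2: one episode of MB-AUCTION.**
>
> 1. Each arm independently gives the *turn* to its scan $p$ with probability $w_p=2^p/(2^{P+1}-2)$. It uses the schedule equal to $\bar\sigma_p(\lambda)$ for $\lambda\ge\theta_p$ and to $\bar\sigma_p(\lambda)\vee\tau_p$ for $\lambda<\theta_p$. All seeds are drawn afresh.
> 2. Activate the highest bidder at each step. At the end, announce the closing bid $Z$.
> 3. For each arm whose chosen scan has a pending query:
>    - if $Z\ge z$, do nothing;
>    - otherwise, if this arm made the last activation or $Z<\theta_p$, answer the query with the trial of $\tau_p$ on this episode's tape;
>    - otherwise, set $z\leftarrow Z$.

In the second case the trial has indeed been observed, because the arm was activated at least $\tau_p\wedge\zeta$ times.

## 5 Regret Analysis

We first bound the regret of MB-AUCTION, and then show that the bound cannot be improved.

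### 5.1 Upper Bound on Regret

**Theorem 1.** *There is a universal constant $C$ with the following property. If $\mathcal M^1,\dots,\mathcal M^n$ are $(c,\alpha)$-learnable, then for all $K\ge2$ and all $M\in\mathcal M^1\times\dots\times\mathcal M^n$,*
$$\mathbb E\,\mathrm{Reg}(K,\text{MB-AUCTION},M)\le C\,H\,(nc)^{\frac2{3-\alpha}}\,K^{\frac{1+\alpha}{3-\alpha}}\,\log^8K.$$

We sketch the proof below and give it in full in Appendix A.

The bound equals $\tilde O(HK\eta)$. For $\alpha=1/2$, it says that a total one-armed error $\varepsilon$ per step becomes an error $\varepsilon^{4/5}$. The bound is sublinear in $n$, and the arms enter it only through $c$ and $\alpha$. The one-armed learners need not be optimistic or stable, and their guarantee is needed only in expectation.

**Sketch of proof.** We first bound the regret of an auction by a logarithmic factor times the sum of the one-armed losses at or above the prices $\Lambda_a$ (Lemma 3). The arms can then be studied separately.

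A scan rejects a step only where $\phi$ is curved. Convexity therefore limits it to $\tilde O(\delta_p^{-1/2})$ cells, and the abort test limits the cost of each cell (Lemma 4). Merging the rules multiplies their loss by a logarithm of the number of cells (Lemma 2).

An episode may be ended by another arm before a query is completed. Simply discarding such episodes would bias the trials, and a black-box learner has no guarantee on biased data. The pointer removes this bias exactly. It also ensures that each query uses on average at most one turn in which the price is below the frontier (Lemma 5). Only episodes with such prices are costly.

### 5.2 Minimax Lower Bound

**Theorem 2.** *For all $n\ge2$, $\beta\in(0,1)$, $c\ge1$ and $\alpha\in[1/2,1)$, there are $(c,\alpha)$-learnable classes $\mathcal M^1,\dots,\mathcal M^n$ with the following property. For every $K\ge(nc)^\gamma$, there is a product prior on finite-state arms of these classes under which every algorithm $\mathcal L$ satisfies*
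$$\mathbb E\,\mathrm{Reg}(K,\mathcal L,M)\ge\frac1{768}\,H\,(nc)^{\frac2{3-\alpha}}\,K^{\frac{1+\alpha}{3-\alpha}}.$$
*Under this prior, arm $n$ is known.*

The proof is in Appendix B. It builds arms for which the information needed at different prices must be bought separately. A one-armed learner pays for one price, whereas an $n$-armed learner must pay for a constant fraction of them.

The two theorems match in $n$, $c$, $H$ and $K$, up to a power of $\log K$. In particular, the $\sqrt K$ rate of [8] depends on the class of arms studied there. It does not follow from Gittins' theorem and one-armed learnability alone.

## 6 Scalability of MB-AUCTION

Since $\delta_P\ge\varepsilon/n\ge K^{-1/2}$, each arm stores at most $\sum_p2/\delta_p\le4\sqrt K$ mixtures of rules. It draws one rule from each mixture per episode, and computes its bids by checking which rules have stopped. It feeds at most one trial per episode to a one-armed learner. The overhead is thus linear in $n$ and polynomial in $K$.

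The arms exchange nothing but bids. This does not contradict the impossibility of local optimistic indices [8, Theorem 3], because our bids are not required to be optimistic.

## 7 Conclusion

Gittins' theorem has a counterpart for learning. Arms that can be learned separately at a polynomial rate can be learned together, with a regret sublinear in their number. Unlike planning, learning pays for this decomposition: the exponent $\alpha$ becomes $(1+\alpha)/(3-\alpha)$. We do not know the optimal rate when $\alpha<1/2$ or when the initial states are correlated. The remark at the end of Appendix B shows that correlation makes the rate strictly worse.

## A Proof of Theorem 1

We study combinations of rules (A.1), one auction (A.2), one scan (A.3) and the answers to the queries (A.4). Section A.5 assembles these results.

The regret is at most $HK$, so we may assume $\eta\le1/4$. Then $n\le\sqrt K$, $n\delta_P\le1$ and $P\le\frac12\log_2K$. The analysis uses the price
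$$\theta^*=\min\Big\{\theta\ge0:\ \sum_a\phi_a(\theta)\le1+\ln K\Big\}\in[0,1],$$
which the algorithm does not need to know.

### A.1 Combining Rules

**Lemma 1.** *For rules $\sigma,\tau$ and prices $\lambda\le\lambda'$,*
$$\ell(\sigma\vee\tau,\lambda)+\ell(\sigma\wedge\tau,\lambda')\le\ell(\sigma,\lambda)+\ell(\tau,\lambda').$$

*Proof.* Compare the total payoffs of the two pairs of rules on the same tape and lifetime. They collect the same rewards. The pair on the left pays the lower price for the longer play, so its total payoff is at least as large. ∎

Since losses are nonnegative, each term on the left is bounded by the right-hand side.

**Lemma 2.** *If $m$ rules each have loss at most $e$ on their own cell, the merged family satisfies $\ell(\sigma(\lambda),\lambda)\le e\lceil\log_2(m+1)\rceil$ on every cell.*

*Proof.* At a price above the middle cell, we take a minimum with the middle rule. At a price below it, we take a maximum. By Lemma 1, either operation adds at most $e$ to the loss. Each side has at most $\lfloor m/2\rfloor$ cells, and the claim follows by induction. ∎

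### A.2 Regret of One Auction

**Lemma 3.** *Fix schedules with no positive cell endpoint in common. Suppose that $\ell_a(\sigma_a(\lambda),\lambda)\le e_a(\lambda)$ for all $\lambda\ge0$, where each $e_a$ is nonincreasing. With $I=\lceil\log_2K\rceil$, the value $V$ of the auction satisfies*
$$\frac{V^*-V}H\le\frac2K+(I+5)\sum_a\mathbb E\,e_a(\Lambda_a\vee\theta^*).$$

*Proof.* Write $\hat\Lambda_a=\Lambda_a\vee\theta^*$, $\bar e=\sum_a\mathbb E\,e_a(\hat\Lambda_a)$ and $\mathcal E=\{Z\le\theta^*\}$. On $\mathcal E$, no arm has $B_a>\hat\Lambda_a$. Outside $\mathcal E$, exactly one arm $w$ does.

*Step 1: the value of the auction.* For a fixed $\lambda\ge0$, the expected reward of the rule $\sigma_a(\lambda)$, divided by $H$, is
$$u_a(\sigma_a(\lambda),\lambda)+\lambda\,\mathbb P(B_a>\lambda)\ \ge\ \phi_a(\lambda)-e_a(\lambda)+\lambda\,\mathbb P(B_a>\lambda)\ \ge\ \mathbb E\big[\Gamma_a\mathbb I_{\{B_a>\lambda\}}\big]-e_a(\lambda),$$
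where we used (1). Arm $a$ is activated at least $\sigma_a(\hat\Lambda_a)\wedge\zeta_a$ times, rewards are nonnegative, and $\hat\Lambda_a$ is independent of arm $a$. Therefore
$$V/H\ge\mathbb E\big[\Gamma_w\mathbb I_{\mathcal E^c}\big]-\bar e. \tag{3}$$

*Step 2: the winner is nearly the best arm.* Define
$$d_a(\lambda)=(\Gamma_a-\lambda)^+-(\Gamma_a-\lambda)\mathbb I_{\{B_a>\lambda\}}.$$
This equals $(\Gamma_a-\lambda)^+$ if $B_a\le\lambda$, and $(\lambda-\Gamma_a)^+$ otherwise. By (1), $\mathbb E\,d_a(\lambda)\le e_a(\lambda)$. For $0\le i\le I$, let
$$\Lambda_{a,i}=\hat\Lambda_a\vee\Big(\max_{b\ne a}\Gamma_b-2^{-i}\Big).$$
These prices depend only on the other arms and are at least $\hat\Lambda_a$. Hence $d_a(\hat\Lambda_a)$ and each $d_a(\Lambda_{a,i})$ have expectation at most $\mathbb E\,e_a(\hat\Lambda_a)$. We claim that
$$\max_a\Gamma_a-\Gamma_w\mathbb I_{\mathcal E^c}\le\frac1K+\theta^*\mathbb I_{\mathcal E}+\sum_a\Big(2d_a(\hat\Lambda_a)+\sum_{i=0}^Id_a(\Lambda_{a,i})\Big). \tag{4}$$

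Let $b$ maximize $\Gamma_b$. On $\mathcal E$, we have $\Gamma_b\le\theta^*+d_b(\hat\Lambda_b)$, which gives (4).

Outside $\mathcal E$, we may assume $b\ne w$. Then $\hat\Lambda_b=B_w$ and $d_b(\hat\Lambda_b)=(\Gamma_b-B_w)^+$. Take the largest $i\le I$ with $2^{-i}>\Gamma_b-B_w$. It exists because $B_w>0$, and it satisfies $2^{-i}\le2d_b(\hat\Lambda_b)+1/K$. Moreover, $\Gamma_b-2^{-i}\le\Lambda_{w,i}<B_w$. Thus $\Gamma_b-\Gamma_w\le2^{-i}+d_w(\Lambda_{w,i})$, which proves (4).

Combining (1), (3) and (4) gives
$$(V^*-V)/H\le1/K+\theta^*\mathbb P(\mathcal E)+(I+4)\bar e.$$

*Step 3: low closing bids.* It remains to show that $\mathbb P(\mathcal E)\le1/K+\bar e$ when $\theta^*>0$. In this case $\sum_a\phi_a(\theta^*)=1+\ln K$. Since rewards are at most one,
$$\mathbb P(B_a>\theta^*)\ge u_a(\sigma_a(\theta^*),\theta^*)\ge\phi_a(\theta^*)-e_a(\theta^*).$$
If $\sum_ae_a(\theta^*)\le1$, independence gives $\mathbb P(\mathcal E)\le\exp(-\ln K)$. Otherwise, since all $\hat\Lambda_a$ equal $\theta^*$ on $\mathcal E$, we have $\bar e\ge\mathbb P(\mathcal E)\sum_ae_a(\theta^*)\ge\mathbb P(\mathcal E)$. ∎

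### A.3 Analysis of a Scan

**Lemma 4.** *Suppose that every query of scan $p$ of arm $a$ is answered by an independent trial. With probability at least $1-K^{-2}$, the scan does not break down and:*

1. *every stored rule has loss at most $17\delta_p$ on its cell;*
2. *in each run, the losses $\ell(\tau_i,\theta)$ of the queries at the current frontier sum to at most $18\delta_pN_p$;*
3. *the number of runs started at frontiers above $\theta^*$ is at most*
$$\nu_{a,p}=L(p+1)^2\Big(8+4\sqrt{\phi_a(\theta^*)/\delta_p}\Big).$$

*Proof.* Write $\delta=\delta_p$ and $N=N_p$. The definition of $N$ gives $\delta^2N\ge C_0L$, $cN^\alpha\le\delta N$ and $\delta N\ge2$.

*High probability events.* All prices used lie in $[-1,2]$, so $|Y_i(\lambda)|\le2\zeta/H$. The variable $\zeta/H$ is stochastically dominated by one plus a standard exponential. Hence, for a large universal $C_0$, the martingale differences $Y_i(\lambda)-u(\tau_i,\lambda)$ have conditional moment generating function at most $\exp(C_0s^2/4)$ for $|s|\le2/C_0$.

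Apply the exponential maximal inequality with $s=\pm2\delta/C_0$. With probability at least $1-4e^{-L}$, a given run satisfies
$$\Big|\sum_{i\le t}\big(Y_i(\lambda)-u(\tau_i,\lambda)\big)\Big|\le\delta N\quad\text{for all }t\text{ and }\lambda\in\{\theta,\theta-h\}. \tag{5}$$

Call a run *good* if its queries satisfy $\sum_i\ell(\tau_i,\theta-h)\le4\delta N$. Aborting only removes nonnegative terms from this sum, so Markov's inequality shows that a run is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the $L$ runs are good with probability at least $1-e^{-L/8}$.

The scan tries at most $2(p+1)/\delta\le4K$ pairs $(\theta,h)$. For $C_1$ large enough, all these events hold together with probability at least $1-K^{-2}$. We assume them from now on.

*Accuracy and cost.* We show by induction that
$$\phi(\theta)-5\delta\le v\le\phi(\theta)+\delta. \tag{6}$$
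Initially $\phi(\theta)=v=0$. If a run has not been aborted after $t$ answers, then (5), (6) and the abort test give
$$\sum_{i\le t}\ell(\tau_i,\theta)\le(5+11+1)\delta N.$$
The last query of an aborted run adds at most $2\le\delta N$. This proves item 2. It also shows that the mixture of a complete run has loss at most $17\delta$ at $\theta$.

If $h$ is accepted, some run is both good and complete. By (5), its score is at least $\phi(\theta-h)-5\delta$, and no score exceeds $\phi(\theta-h)+\delta$. So (6) is preserved, and the selected mixture has loss at most $6\delta$ at $\theta-h$. Convexity of the loss gives item 1.

*Rejected steps.* By (1), the second difference of $\phi$ satisfies
$$\Delta_h(\theta):=\phi(\theta)-2\phi(\theta-h)+\phi(\theta-2h)=\mathbb E\big(h-|\Gamma-\theta+h|\big)^+.$$
For any rule $\tau$, the function $u(\tau,\cdot)$ is affine and $\ell(\tau,\theta-2h)\ge0$. Hence
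$$\ell(\tau,\theta)\le2\ell(\tau,\theta-h)+\Delta_h(\theta).$$
If $h$ is rejected, some good run is aborted. For that run,
$$11\delta N<\sum_i(v-Y_i(\theta))\le2\delta N+\sum_i\ell(\tau_i,\theta)\le10\delta N+N\Delta_h(\theta).$$
Therefore $\Delta_h(\theta)>\delta$, which implies
$$\mathbb P(\theta-2h<\Gamma<\theta)>\delta/h. \tag{7}$$
In particular $h=\delta$ is never rejected, and the scan does not break down.

*Number of runs.* The step $h=1$ is accepted at most twice. Fix $h<1$, and let $y_0<\dots<y_{m-1}$ be the frontiers above $\theta^*$ at which $h$ is accepted. They are at least $h$ apart, and $2h$ was rejected at each of them.

Let $J=\lfloor(m-1)/4\rfloor$. The intervals $(y_{4i}-4h,y_{4i})$ for $1\le i\le J$ are disjoint, and the $i$-th lies above $\theta^*+4(i-1)h$. By (7), each contains $\Gamma$ with probability at least $\delta/(2h)$. Thus, if $m\geq1$,
$$\phi(\theta^*)=\mathbb E(\Gamma-\theta^*)^+\ge\sum_{i=1}^J2(i-1)\delta=\delta J(J-1).$$
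It follows that $m\le4J+4\le8+4\sqrt{\phi(\theta^*)/\delta}$. There are $p+1$ step sizes and at most $L(p+1)$ runs per frontier, which gives item 3. ∎

### A.4 Answers to the Queries

Fix a query $\tau$ of scan $p$ of arm $a$, issued at a frontier $\theta>0$. In a turn of this scan, let $\omega$ consist of the tape, the lifetime and the seeds of $\sigma_p$ and $\tau$. Its law $\mu$ does not change while the query is pending, and $\omega$ is independent of $\Lambda=\Lambda_a$ given the past.

The variable $B'=B_a\vee\theta$ depends only on the schedule at prices $\lambda\ge\theta$, so it is a fixed function of $\omega$. We always have $B'\ne\Lambda$ and $z>\theta$. The three cases of step 3 in Algorithm 2 are therefore:

- if $B'\vee\Lambda\ge z$, nothing happens;
- if $\Lambda<B'<z$, the query is answered from $\omega$;
- if $B'<\Lambda<z$, the pointer moves to $\Lambda$.

Let $F(z)=\mu(B'<z)$. Almost surely $F(z)>0$ at every value of the pointer. For the analysis only, we answer a query still pending after episode $K$ by a draw from $\mu(\cdot\mid B'<z)$, and we then continue the scan with independent trials.

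**Lemma 5.** *Conditionally on the history at the time a query is issued:*

1. *its answer has the law of an independent trial of $\tau$;*
2. *the expected number of turns of its scan in which it is pending and $\Lambda_a<\theta$ is at most one.*

*Proof.* Let $f$ be a bounded function of $\omega$. Consider the process equal to $\mu(f\mid B'<z)$ while the query is pending, and to $f(\omega)$ once it is answered from $\omega$.

Condition on the past and on $\Lambda$. The process can change only if $\Lambda<z$ and $B'<z$. Given these events, its new value has mean
$$\frac{\mu\big(f\,\mathbb I_{\{\Lambda<B'<z\}}\big)+\mu\big(f\,\mathbb I_{\{B'<\Lambda\}}\big)}{F(z)}=\mu(f\mid B'<z).$$
So the process is a martingale started at $\mu(f)$, and the final draw preserves its mean. This proves item 1.

Next, let $W=1/F(z)$ while the query is pending and $W=0$ afterwards. A turn with $\Lambda\ge z$ leaves $W$ unchanged. After a turn with $\Lambda<z$, its conditional mean is
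$$\frac{1-F(z)}{F(z)}+\mathbb I_{\{F(\Lambda)>0\}}=W-\mathbb I_{\{F(\Lambda)=0\}}.$$
If $\Lambda<\theta$, then $\Lambda<z$ and $F(\Lambda)=0$. Hence $W$ plus the number of turns counted in item 2 is a nonnegative supermartingale started at one. This proves item 2. ∎

### A.5 End of the Proof

By Lemma 5, each scan has the law assumed in Lemma 4. Let $T$ be the first episode at whose start some scan has violated a conclusion of Lemma 4, pending queries included. There are $nP\le K$ scans, so $\mathbb P(T\le K)\le1/K$. The episodes $k\ge T$ thus contribute at most $H$ to the expected regret.

*Loss of a schedule.* Consider an episode $k<T$, and let $D=17(P+2)$. Scan $p$ has at most $2^{p+1}$ cells. By Lemmas 2 and 4, $\ell(\sigma_p(\lambda),\lambda)\le D\delta_p$ for $\lambda\ge\theta_p$. Lemma 1 then gives
$$\ell(\bar\sigma_p(\lambda),\lambda)\le D\delta_p+\mathbb I_{\{\lambda<\theta_p\}}\,\ell(\bar\sigma_{p-1}(\lambda),\lambda),$$
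and $\bar\sigma_0$ has loss at most $1\le D\delta_0$. By induction and one more use of Lemma 1, the schedule played when scan $p$ has the turn has loss at most
$$e_a(\lambda)=D\delta_p+\sum_{q=1}^P2D\delta_q\mathbb I_{\{\lambda<\theta_q\}}+\ell(\tau_p,\theta_p)\mathbb I_{\{\lambda<\theta_p\}}. \tag{8}$$
This function is nonincreasing, so Lemma 3 applies conditionally on the past and on the turns.

*Sum over the episodes.* Call a query *counted* if it is issued at a frontier above $\theta^*$ and no violation has occurred up to and including its issue. This is decided when the query is issued. Scan $q$ has at most $\nu_{a,q}N_q$ counted queries, and their losses at their frontiers sum to at most $18\delta_qN_q\nu_{a,q}$.

If $k<T$ and $\Lambda_a\vee\theta^*<\theta_q$, then scan $q$ has a pending counted query and $\Lambda_a<\theta_q$. By Lemma 5, each query is pending in at most one such turn on average. The turn is drawn independently of the past and of $\Lambda_a$, so each query is pending in at most $1/w_q$ such episodes on average.

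Write $\delta=\delta_P$, so that $\delta/(2\delta_q)\le w_q\le\delta/\delta_q$. Summing (8) gives
$$\begin{aligned}\mathbb E\sum_{k\le K,\;k<T}e_a(\Lambda_a\vee\theta^*)&\le KD\sum_qw_q\delta_q+\sum_q\Big(\frac{2D}{w_q}+18\Big)\delta_qN_q\nu_{a,q}\\&\le KDP\delta+\frac{5D}\delta\sum_q\delta_q^2N_q\nu_{a,q}.\end{aligned}$$

*Sum over the arms.* Since $\gamma\ge2$, we have $\delta_q^2N_q\le2C_0Lc^\gamma\delta^{2-\gamma}$. By the Cauchy–Schwarz inequality, the definition of $\theta^*$ and $n\delta\le1$,
$$\sum_a\nu_{a,q}\le12L(P+1)^2\sqrt{n(1+\ln K)/\delta}.$$
The quantities $I$, $P$, $L$ and $D$ are all $O(\log K)$. Lemma 3 therefore yields
$$\frac{\mathbb E\,\mathrm{Reg}}H\le3+O(\log^8K)\Big(nK\delta+c^\gamma\sqrt n\,\delta^{1/2-\gamma}\Big).$$
The first term in parentheses is at most $2K\eta$. The second is at most $(nc)^\gamma\eta^{1/2-\gamma}$, which equals $K\eta$ by (2). Since $K\eta\ge1$, Theorem 1 follows. ∎

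## B Proof of Theorem 2

We first build the classes for a fixed $K\ge(nc)^\gamma$, so that $\eta\le1$. Set
$$m=\lceil\eta^{-1/2}\rceil,\qquad\Delta=\frac1{8m},\qquad \ell_0=\frac{\Delta}{nm},\qquad A=\tfrac12c^\gamma\ell_0^{1-\gamma}\ge1,\qquad\kappa=\frac1{HA}.$$
For $1\le j\le m$, let $\lambda_j=\frac14+(2j-1)\Delta$. For $g\in[\frac14,\frac12]$, let
$$q(g)=\frac{g(1-\beta)}{1-\beta g}\le1-\beta.$$

**The arms.** Arm $n$ starts in one of $m$ absorbing states, chosen uniformly. State $j$ pays $\lambda_j$.

Each arm $a<n$ has unknown sign vectors $s_1,\dots,s_m\in\{-1,1\}^{4K}$, and its class contains all choices of these vectors. Its states are as follows.

- The state $\star$ is absorbing and pays $1$.
- A *project* $(j,i)$, with $1\le i\le4K$, pays $1$ and moves to $\star$ with probability $q(\lambda_j+s_j(i)\Delta)$. Otherwise it pays $0$ and stays.
- A *key* $j$ pays $0$. With probability $\kappa$, it moves to an absorbing state with reward $0$ and label $(j,s_j)$, which reveals $s_j$. Otherwise it stays.

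The arm starts in a uniformly chosen project with probability $1/n$, and in a uniformly chosen key otherwise.

Playing forever a project with success probability $q=q(g)$ earns $qH/(1-\beta+\beta q)=Hg$. Its Gittins index is $g$, and the index of a key is $0$.

**Lemma 6.** *These classes are $(c,\alpha)$-learnable.*

*Proof.* Arm $n$ is known. For another arm and a price $\lambda\in[0,1]$, consider the rule that plays a project $(j,i)$ forever if $\lambda_j>\lambda$, and otherwise never starts. At most one $j$ satisfies $|\lambda-\lambda_j|<\Delta$. The rule can be wrong only on the projects of this level, where it loses at most $\Delta$. Its loss is thus at most $\ell_0$ per episode.

A second learner uses the same rule, but also plays key $j$ whenever it is the initial state, until $s_j$ is revealed. It then plays optimally. Its key activations number at most $1/\kappa$ on average, for a total loss of at most $A$.

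Each episode starts in key $j$ with probability at least $1/(2m)$. It then reveals $s_j$ with probability
$$\frac{\kappa}{1-\beta+\beta\kappa}\ge\frac1{2A}.$$
So the expected loss on projects is at most $4mA\ell_0\le A$.

The better of the two learners has total expected loss at most
$$\min(N\ell_0,2A)\le(N\ell_0)^\alpha(2A)^{1-\alpha}=cN^\alpha.\qquad∎$$

**The regret.** Draw all signs independently and uniformly. The expected regret is the expected sum, over all steps, of the Bellman gaps $V^*(\boldsymbol x)-Q^*(\boldsymbol x,a)$ of the chosen actions. Here $\boldsymbol x$ is the global state and $Q^*$ is the optimal action value. Let $U$ be the number of pairs $(a,j)$ whose sign vector is revealed during the $K$ episodes.

*Case 1: $\mathbb EU\ge(n-1)m/4$.* Activating a key pays nothing and does not change the optimal value. Its gap is $(1-\beta)V^*(\boldsymbol x)\ge1/4$, because arm $n$ always pays at least $1/4$. The expected number of key activations is at least $\mathbb EU/\kappa$. The expected regret is therefore at least
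$$\frac{nmHA}{32}\ge\frac H8(nc)^\gamma m^{2\gamma-1}\ge\frac{HK\eta}8,$$
where we used $\gamma\ge2$ and (2).

*Case 2: $\mathbb EU<(n-1)m/4$.* Call an episode a *test* if exactly one arm $a<n$ starts in a project $(j,i)$, and arm $n$ starts in state $j$. This has probability
$$(1-1/n)^{n-1}/m\ge1/(3m).$$
Given a test, $(a,j,i)$ is uniform and independent of the past.

Call the test *blind* if the vector $s_j$ of arm $a$ has not been revealed and this project has not appeared before. A test is blind with probability at least $1-\frac14-\frac14=\frac12$. In a blind test, the likelihood of the history does not depend on the sign of the project, so this sign is still uniform.

Until the project succeeds, the gaps are as follows.

- If the sign is positive, the optimal value is $H(\lambda_j+\Delta)$. Activating any other arm has gap at least $\Delta$.
- If the sign is negative, the optimal value is $H\lambda_j$. With $q=q(\lambda_j-\Delta)$, activating the project has gap
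$$H\lambda_j-qH-\beta(1-q)H\lambda_j=H(1-\beta+\beta q)\Delta\ge\Delta.$$

Couple the two signs by using one uniform variable per step to decide success, and by sharing all other randomness. Both success probabilities are at most $1-\beta$. So, with probability at least $\beta^{2(t-1)}$, the episode reaches step $t$ with no success under either sign. The algorithm then takes the same action under both signs, and this action has gap at least $\Delta$ under one of them. A blind test thus costs at least
$$\frac\Delta2\sum_{t\ge1}\beta^{2(t-1)}\ge\frac{H\Delta}4.$$
Since $m\le2\eta^{-1/2}$, the expected regret is at least
$$K\cdot\frac1{6m}\cdot\frac{H\Delta}4=\frac{HK}{192m^2}\ge\frac{HK\eta}{768}.$$

Finally, we obtain classes that do not depend on $K$ by taking the union of these classes over $K$, on disjoint state spaces. The initial state identifies the component, so Lemma 6 still holds. This proves Theorem 2. ∎

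**Remark on correlated initial states.** Take $n=2$, $c=1$ and $\alpha=1/2$. Couple the initial states so that both arms start at the same level $j$. The marginal laws are unchanged, so Lemma 6 still applies, but a test now has probability $1/2$. The two cases above give a regret of order at least $H\min(m^3,K/m)$, which is $\Omega(HK^{3/4})$ for $m=\lceil K^{1/4}\rceil$. The independence assumption in Theorem 1 therefore cannot be dropped.
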